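# Sharp Limits on Ensemble Size in Linear Gaussian Bayesian Offline RL

Claude

*Autonomous unpublished manuscript*

## Summary

Bayesian offline RL is analysed with an exact posterior but run with a finite ensemble of world models. We measure the cost of this substitution in linear Gaussian models, allowing the members to be any parameters of the model class.

## Contributions

1. In Section 5.1 we give one well-specified problem on which the exact Bayes-optimal policy is nearly optimal, while every ensemble below an exponential size threshold leads to nearly maximal average regret. The exponent is asymptotically sharp.

   **Context:** Tamar et al. (2022) prove an exponential lower bound for averaging over sampled tasks. Ours allows designed members and any aggregate of their values, including the minimum.

2. In Section 5.2 we find the worst-case value error of the best large ensemble, for every Gaussian posterior and every bound on the information gathered at deployment.

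   **Context:** The formula is uniform in the dimension and the spectrum. It holds up to factors $1\pm\varepsilon$ in the error and in $\log M$, plus a term polynomially small in the ensemble size $M$.

## Abstract

Fellows et al. (2025) bound the regret of Bayesian offline RL by the posterior information loss (PIL), and implement their method with a small ensemble. We show that guarantees for the exact posterior need not survive this step, however the ensemble is built. We study linear Gaussian world models with known noise, where members lie in the model class and stay fixed during a rollout. We construct a problem with $d$ parameters, $N$ offline transitions and a decision after $n$ online steps. For $N/\sqrt d\ll n\le N$ and $n\to\infty$, it requires $(1+n/N)^{(1/2+o(1))d}$ members. Every smaller ensemble predicts nearly maximal value for a policy whose posterior value is nearly zero, although the exact Bayes-optimal policy is nearly optimal. Consequently, at fixed horizon-weighted PIL, the worst-case loss from using $M$ members cannot decay faster than $1/\log M$. For general Gaussian posteriors, we show that the worst-case value error of the best ensemble is governed by the Euclidean distance from a vector of mutual informations to the $\ell_1$ ball of radius $\log M$.

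## 1 Introduction

SOReL (Fellows et al., 2025) infers a posterior over dynamics, trains a policy on rollouts from it, and predicts that policy's value before deployment. Its analysis controls the regret of the exact Bayes-optimal policy through the PIL. Its implementation keeps five or eight models in place of the posterior. The loss from an approximate policy enters Theorem 3 of that paper as an additive term $\epsilon_{\rm Bayes}$, for which no bound is given.

This leaves two questions. **Question I: can a well-designed ensemble of modest size make $\epsilon_{\rm Bayes}$ small?** Lower bounds for independently sampled models do not settle this, because practical ensembles are trained, pruned and tuned. **Question II: how accurately can the best ensemble of a given size predict value?**

We address both for linear Gaussian world models with known noise. Members belong to the model class, and each is held fixed during a rollout.

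For **Question I** the worst-case answer is no. In our example, an agent either takes a safe reward or commits to landing in a target under an unknown drift. Under the posterior, the landing almost always fails. Yet for any ensemble below the threshold, a single controller lands with high probability under *every* member. The proof builds this controller by transporting the ensemble's predictive distribution to a standard Gaussian.

For **Question II** we take the worst case over tasks with a given information budget. Let $k_i$ be the information that this budget reveals about the $i$th principal direction of the parameter. In the approximate sense of Theorem 2, the best ensemble of large size $M$ has error

$$\operatorname{erf}\Big(\tfrac12\min_{\|c\|_1\le\log M}\|k-c\|_2\Big).$$

Designed ensembles can therefore be much better than posterior samples. The formula also shows that our answer to Question I has the right exponent.

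## 2 Preliminaries

Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. We write $\varphi$ for the standard Gaussian density, $\Phi$ for its scalar distribution function, and $\operatorname{erf}(x)=2\Phi(\sqrt2x)-1$. Total variation distance is $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

### 2.1 Linear Gaussian World Models

Let $\theta\in\mathbb R^d$. After taking action $a$ in state $s$, the agent observes

$$y\sim\mathcal N(B(s,a)\theta,\mathrm{Id}).$$

The reward, which lies in $[0,1]$, and the next state are known functions of $(s,a,y)$. The matrices $B(s,a)$ and the initial distribution are also known. Policies may be randomised and history-dependent.

We measure values in units of $\mathcal R_{\max}=1/(1-\gamma)$:

$$J^\pi(\theta)=(1-\gamma)\,\mathbb E^\pi_\theta\sum_{t\ge0}\gamma^tr_t\in[0,1],\qquad J^\pi(\Pi)=\int J^\pi(\theta)\,\Pi(d\theta).$$

Let $P_N$ be the posterior given the offline data. The regret of $\pi$ at the true parameter $\theta^\star$ is $\sup_{\pi'}J^{\pi'}(\theta^\star)-J^\pi(\theta^\star)$. Its Bayes sub-optimality is

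$$\epsilon_{\rm Bayes}(\pi)=\sup_{\pi'}J^{\pi'}(P_N)-J^\pi(P_N).$$

Regret averaged over $\theta^\star\sim P_N$ is at least $\epsilon_{\rm Bayes}$.

In these models, the PIL of Fellows et al. is

$$\mathcal I_N^\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_{\theta^\star}\mathbb E_{\theta\sim P_N}\,\tfrac12\|B(s_t,a_t)(\theta-\theta^\star)\|^2=\mathcal E+\mathcal V.$$

Here $\mathcal E$ is the part due to the error of the posterior mean, and $\mathcal V$ is the part due to posterior variance. SOReL seeks a small PIL that is calibrated, meaning $\mathcal E\approx\mathcal V$.

## 3 Related Work

### 3.1 Planning with Finitely Many Models

Tamar et al. (2022, Proposition 2) show that maximising the average return of $2^T$ sampled tasks can fail at horizon $T$. Their argument uses tasks missed by the sample and does not address designed ensembles. Rimon et al. (2022) obtain upper bounds through density estimation, with exponential dependence on the parameter dimension. Lim et al. (2023) bound the error of particle beliefs when likelihood ratios are uniformly bounded. Janz et al. (2026) show that ensemble sampling in linear bandits needs a number of members linear in the dimension. That result concerns a particular online algorithm.

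### 3.2 Finite Gaussian Mixtures

Mutual information governs the approximation of channel outputs by finite mixtures (Wyner, 1975; Han and Verdú, 1993). We use the standard soft-covering argument from that literature. For many copies of a fixed Gaussian channel and target, it gives the familiar threshold $\log M\approx\|k\|_1$. Theorem 2 also covers spectra for which this is not the threshold. Ma et al. (2025) study best finite Gaussian mixture approximations, chiefly in one dimension. We know of no earlier formula that is uniform over dimensions and spectra.

An average-case version of Lemma 1 follows from Stam's inequality (Stam, 1959). See Barletta and Dytso (2026) for related links between Fisher information and support size. We need a high-probability bound for every member, and obtain it by adapting the transport arguments of Knothe (1957) and Cordero-Erausquin (2002). Completing the information budget, as in Lemma 2, parallels fully adaptive composition for Gaussian privacy (Smith and Thakurta, 2022).

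## 4 Bayesian Offline RL with Ensembles

### 4.1 Ensembles and Scores

An *ensemble* is any list $\theta_1,\dots,\theta_M\in\mathbb R^d$. A *score* is any function $F$ of policies satisfying

$$\min_jJ^\pi(\theta_j)\le F(\pi)\le\max_jJ^\pi(\theta_j).$$

Weighted means, medians and minima of the member values are all scores. The ensemble and the score may depend arbitrarily on the task, the data, the exact posterior and independent randomness.

### 4.2 The Landing Problem

Fix $\eta\in(0,1/4)$ and put $L=\log(8/\eta^2)$. Take integers $d\ge5L$, $N\ge1$ and $n\ge m\ge1$, and a discount with $(n+m)(1-\gamma)\le\eta$. Define

$$\kappa=N+1,\qquad \omega=\sqrt{dL},\qquad \Gamma=\gamma^{n+m}\ge1-\eta,\qquad K=\frac d2\log\Big(1+\frac n\kappa\Big).$$

The action set is the finite grid

$$\mathcal A=\{a\in d^{-1/2}\mathbb Z^d:\|a\|_\infty\le3\sqrt d\}.$$

The state consists of a clock, a flag and a position $x_t\in\mathbb R^d$, with $x_0=0$.

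- **Commitment.** The action $a_0=0$ sets the flag to *safe*. Any other first action sets it to *bold*. The flag never changes again.
- **Drift.** For $t<n+m$, we have $y_t\sim\mathcal N(\theta,\mathrm{Id})$. Except at $t=n$, the position becomes $x_{t+1}=x_t+y_t$.
- **Correction.** At $t=n$, the position becomes $x_{n+1}=-m(x_n/n-a_n/\sqrt n)+y_n$. The agent thus offsets the remaining drift using the estimate $x_n/n-a_n/\sqrt n$.
- **Payment.** Rewards are zero before time $n+m$. From then on, $B=0$ and the state is frozen. A safe agent earns $1-\eta$ per step. A bold agent earns $1$ per step if it has landed, and $0$ otherwise.

Landing means

$$\frac{\|x_{n+m}\|^2}{m}\le\Big(1+\frac m{\kappa+n}\Big)(d-2\omega).\tag{1}$$

The prior is $\mathcal N(0,\mathrm{Id})$. The dataset contains $N$ transitions from times $t<n+m$, collected by any policies. Hence $P_N=\mathcal N(\bar\theta,\mathrm{Id}/\kappa)$, where $\bar\theta$ depends on the data. Under $P_N$, the mutual information between $\theta$ and the first $n$ online observations is $K$.

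Coverage plays no role, since all policies have the same PIL. For $\theta^\star\sim P_N$,

$$\mathbb E\,\mathcal I_N^\pi=(1-\Gamma)\frac d\kappa,\qquad \frac{\mathcal E}{\mathcal V}\sim\frac{\chi^2_d}{d}.\tag{2}$$

The PIL is therefore small and calibrated with high probability when $1\ll d\ll N$.

## 5 Regret Analysis

We state the lower bound first, then characterise the best ensemble, and finally combine the two. All proofs are in Appendix A.

### 5.1 A Lower Bound for Every Ensemble

**Theorem 1.** *In the landing problem, fix any dataset and any ensemble with*

$$\log M\le K-27\Big(1+\frac n\kappa\Big)\frac nm\sqrt{dL}.\tag{3}$$

*(a) The exact Bayes-optimal policy has regret at most $\eta$ at every $\theta^\star$.*

*(b) Some Markov policy $\pi_0$ has $\Gamma(1-\eta^2)\le J^{\pi_0}(\theta_j)\le\Gamma$ for every member, but $J^{\pi_0}(P_N)\le\eta^2/8$.*

*(c) For every score $F$, any policy $\hat\pi$ with $F(\hat\pi)\ge\sup_\pi F(\pi)-\eta^2/2$ satisfies*

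$$F(\hat\pi)\ge1-2\eta,\qquad J^{\hat\pi}(P_N)\le2\eta,\qquad\epsilon_{\rm Bayes}(\hat\pi)\ge1-4\eta.$$

The problem is fixed before the data and the ensemble are seen. Averaging over the prior, every such planning method has expected regret at least $1-4\eta$ at some $\theta^\star$.

The usual ensemble diagnostics give no warning. The members agree on the value of $\pi_0$ to within $\eta^2$. The median over members and trajectories also ranks $\pi_0$ above the Bayes-optimal policy. An additive penalty on the members' disagreement about $y$ is the same for all policies, so it changes no ranking.

Theorem 1 is consistent with the bounds of Fellows et al., because $\mathcal I_N^\pi/(1-\gamma)$ is large here. Making the landing problem a rare branch gives a lower bound when this quantity is small too.

**Corollary 1.** *Fix $x>0$. For every large $M$ there is a linear Gaussian world model with a Gaussian posterior, with $d,N,\gamma$ depending on $M$, such that*

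$$\sup_\pi\frac{\mathbb E_{\theta^\star\sim P_N}\mathcal I_N^\pi}{1-\gamma}\le x,$$

*and every maximiser $\hat\pi$ of any score of any $M$-member ensemble has*

$$\epsilon_{\rm Bayes}(\hat\pi)\ge\Big(\frac12-o(1)\Big)\frac{x}{\log M}.$$

In particular, no Monte Carlo bound of the form $\epsilon_{\rm Bayes}\le f(x)/\sqrt M$ holds, whatever the function $f$ and however the members are chosen.

### 5.2 The Best Ensemble for a Gaussian Posterior

Now let $P_N=\mathcal N(\bar\theta,\Sigma)$ be any Gaussian posterior. A linear Gaussian world model has *information budget* $G\succ0$ if every trajectory satisfies

$$\sum_tB(s_t,a_t)^\top B(s_t,a_t)\preceq G.$$

The policy may spend this budget adaptively. For a weighted ensemble $\hat P=\sum_{j\le M}w_j\delta_{\theta_j}$, with $w$ a probability vector, define

$$\operatorname{err}(\hat P)=\sup\big|J^\pi(\hat P)-J^\pi(P_N)\big|,\qquad \operatorname{Err}(M)=\inf_{\hat P}\operatorname{err}(\hat P).$$

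The supremum is over all world models with budget $G$ and all policies.

Let $\tau_i$ be the eigenvalues of $G^{1/2}\Sigma G^{1/2}$, and set

$$k_i=\tfrac12\log(1+\tau_i),\qquad \delta(r)=\min_{\|c\|_1\le r}\|k-c\|.$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is $M_0(\varepsilon)$ such that, for all $M\ge M_0(\varepsilon)$ and all $d,\Sigma,G$,*

$$\operatorname{Err}(M)\ge(1-\varepsilon)\operatorname{erf}\Big(\tfrac12\delta\big((1+\varepsilon)\log M\big)\Big)-M^{-\varepsilon/4},$$

$$\operatorname{Err}(M)\le(1+\varepsilon)\operatorname{erf}\Big(\tfrac12\delta\big((1-\varepsilon)\log M\big)\Big)+2M^{-\varepsilon^2/64}.$$

The upper bound comes from reverse water-filling. Lower all the $k_i$ by a common amount, stopping at zero, until their sum is at most $(1-\varepsilon/2)\log M$. Then sample the members from the correspondingly shrunken Gaussian. When $\log M<\|k\|_1$, this ensemble is deliberately less dispersed than the posterior.

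### 5.3 Sharpness, and the Benefit of Design

**Corollary 2.** *Fix $\eta$ and $\varepsilon\in(0,1)$. Consider landing problems with $m/n\to0$ and $(1+n/\kappa)(n/m)\sqrt d=o(K)$. Eventually, Theorem 1 applies to every $M\le e^{(1-\varepsilon)K}$. For $M=\lceil e^{(1+\varepsilon)K}\rceil$, some ensemble's mean score equals $J^\pi(P_N)+o(1)$ uniformly in $\pi$, and its maximiser has $\epsilon_{\rm Bayes}=o(1)$.*

If $N/\sqrt d\ll n\le N$ and $n\to\infty$, the hypotheses hold when $m/n\to0$ slowly enough. For example, take $N\approx d^2$, $n\approx d^{7/4}$ and $m\approx d^{13/8}$. The expected PIL is $O(1/d)$, yet $\exp((\frac12+o(1))d^{3/4})$ members are needed.

At the scale $\|k\|_1\asymp\sqrt d$, design and sampling behave differently.

**Corollary 3.** *Let $d\to\infty$ with all $k_i$ equal, $\|k\|_1/\sqrt d\to u\in(0,\infty)$, and $\log M/\sqrt d\to v\in[0,u)$. Then*

$$\operatorname{Err}(M)\to\operatorname{erf}\big((u-v)/2\big).$$

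*The posterior mean alone has error tending to $\operatorname{erf}(u/2)$. An equally weighted ensemble of $M$ independent posterior samples has expected error tending to $1$.*

In this regime, exact posterior samples are worse than a single point estimate. No ensemble of size $e^{o(\sqrt d)}$ improves on that estimate in the limit.

## 6 Conclusion

In linear Gaussian Bayesian offline RL, replacing the posterior by an ensemble can require exponentially many members, even with a correct model and a small calibrated PIL. Careful design helps by the amount given in Theorem 2.

These are worst-case results, and we make no claim about particular benchmarks. They do not cover members with their own learned noise variances, members outside the model class, or switching members within a rollout. Drawing a fresh parameter from a continuous approximate posterior for each rollout also falls outside the fixed-ensemble setting.

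## References

- L. Barletta and A. Dytso. Fisher information and support complexity of Gaussian mixtures. arXiv:2610.21726, 2026.
- D. Cordero-Erausquin. Some applications of mass transport to Gaussian-type inequalities. *Arch. Ration. Mech. Anal.*, 2002.
- M. Fellows, C. Wibault, U. Berdica, J. Forkel, M. Osborne and J. N. Foerster. Fully offline reinforcement learning. arXiv:2505.22442, 2025.
- T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
- D. Janz, A. Akhavan and C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026, 2026.
- H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.*, 1957.
- B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- M. H. Lim, T. J. Becker, M. J. Kochenderfer, C. J. Tomlin and Z. N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *JAIR*, 2023.
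- Y. Ma, Y. Wu and P. Yang. On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inf. Theory*, 2025.
- Z. Rimon, A. Tamar and G. Adler. Meta reinforcement learning with finite training tasks: a density estimation approach. *NeurIPS*, 2022.
- A. Smith and A. Thakurta. Fully adaptive composition for Gaussian differential privacy. Preprint, 2022.
- A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 1959.
- A. Tamar, D. Soudry and E. Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. *AAAI*, 2022.
- A. D. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

# Supplementary Materials

## A Proofs

### A.1 Primer on Gaussian Inequalities

Laurent and Massart (2000) show that each of the events $\chi_d^2\ge d+2\sqrt{dL}+2L$ and $\chi_d^2\le d-2\sqrt{dL}$ has probability at most $e^{-L}$. For $L\le d$ and $\omega=\sqrt{dL}$, this gives

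$$\mathbb P(\chi_d^2\ge d+4\omega)\le e^{-L},\qquad\mathbb P(\chi_d^2\le d-2\omega)\le e^{-L}.\tag{4}$$

The second bound also holds for a noncentral chi-square variable, which is stochastically larger.

Let $S=\sum_iX_i$ be a sum of independent centred variables, with variance $\sigma^2>0$. The Berry–Esseen theorem bounds $\sup_z|\mathbb P(S<\sigma z)-\Phi(z)|$ by an absolute constant times $\sum_i\mathbb E|X_i|^3/\sigma^3$.

Call $S$ a *quadratic sum* if each $X_i$ is a polynomial of degree at most two in a standard Gaussian. The $L^2$ and $L^3$ norms are equivalent on this finite-dimensional space of polynomials. Writing $\sigma_{\max}$ for the largest standard deviation of a summand, we obtain

$$\sup_z|\mathbb P(S<\sigma z)-\Phi(z)|\le C\sigma_{\max}/\sigma\tag{5}$$

for quadratic sums, with $C$ absolute.

### A.2 Proof of Theorem 1

We first show that any $M$ points admit a common denoiser.

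**Lemma 1.** *Let $1\le L\le d$, $\omega=\sqrt{dL}$ and $\beta=M^{-1/d}$. For any $\mu_1,\dots,\mu_M\in\mathbb R^d$ there is a randomised rule $\hat z:\mathbb R^d\to\mathcal A$ such that, for every $j$ and $Z\sim\mathcal N(0,\mathrm{Id})$,*

$$\mathbb P\Big(\|Z-\hat z(\mu_j+Z)\|^2\le d(1-\beta^2)+30\omega\Big)\ge1-6e^{-L}.$$

*Proof.* Fix a probability vector $w$. Draw $j\sim w$ independently of $Z$, and let $Y=\mu_j+Z$. Its density is $p(y)=\sum_jw_j\varphi(y-\mu_j)$.

*Step 1: transport.* Define the triangular map

$$T_i(y)=\Phi^{-1}\big(\mathbb P(Y_i\le y_i\mid Y_1=y_1,\dots,Y_{i-1}=y_{i-1})\big).$$

It is smooth, each $\partial_iT_i$ is positive, and $T(Y)\sim\mathcal N(0,\mathrm{Id})$. Its Jacobian determinant is

$$\Delta(y)=\prod_i\partial_iT_i(y)=\frac{p(y)}{\varphi(T(y))}.$$

Put $\alpha=\sqrt{L/d}$, so that $\alpha d=L/\alpha=\omega$. For fixed $j$, the map $z\mapsto z+\alpha T(\mu_j+z)$ is triangular, and its $i$th component is strictly increasing in $z_i$. It is therefore injective. By convexity of $x\mapsto\log(1+\alpha e^x)$, its Jacobian determinant satisfies

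$$\prod_i(1+\alpha\partial_iT_i)\ge(1+\alpha\Delta^{1/d})^d.$$

The image of this map has Gaussian measure at most one. Change variables and average over $j$. With $T=T(Y)$ and $\Delta=\Delta(Y)$, this yields

$$\mathbb E\Big[e^{-\alpha\langle Z,T\rangle-\alpha^2\|T\|^2/2}(1+\alpha\Delta^{1/d})^d\Big]\le1.$$

By Markov's inequality, except with probability $e^{-L}$,

$$\langle Z,T\rangle\ge\frac d\alpha\log(1+\alpha\Delta^{1/d})-\frac\alpha2\|T\|^2-\omega.\tag{6}$$

*Step 2: the error of $\beta T$.* We have $\mathbb P(w_j<e^{-L}/M)\le e^{-L}$. Together with (4), this shows that, except with probability $5e^{-L}$, both (6) and the following hold:

$$w_j\ge e^{-L}/M,\qquad\|Z\|^2\le d+4\omega,\qquad d-2\omega\le\|T\|^2\le d+4\omega.$$

Work on this event, and recall that $L\le\omega\le d$. Then

$$\Delta\ge w_j\frac{\varphi(Z)}{\varphi(T)}\ge\frac{e^{-L-3\omega}}M\ge\frac{e^{-4\omega}}M.$$

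Thus $\Delta^{1/d}\ge\beta e^{-4\alpha}$, a number in $[\beta-4\alpha,1]$. Using $\log(1+x)\ge x-x^2/2$ and $\|T\|^2\le5d$ in (6),

$$\langle Z,T\rangle\ge d\beta-4\omega-\tfrac12\omega-\tfrac52\omega-\omega=d\beta-8\omega.$$

Consequently,

$$\|Z-\beta T\|^2\le(1+\beta^2)(d+4\omega)-2\beta(d\beta-8\omega)\le d(1-\beta^2)+24\omega.$$

Let $\hat z(Y)$ be a nearest point of $\mathcal A$ to $\beta T(Y)$. Since $\|\beta T\|_\infty\le\sqrt{5d}$, rounding moves it by at most $1/2$. Since $\|Z-\beta T\|\le5\sqrt d$, the squared error grows by at most $5\sqrt d+1/4\le6\omega$.

So for every $w$, some rule achieves the stated error with $w$-average probability at least $1-5e^{-L}$.

*Step 3: one rule for all members.* The vectors of success probabilities of randomised rules form a convex subset of $\mathbb R^M$. Suppose it misses the orthant $(1-6e^{-L},\infty)^M$. A separating hyperplane then has a nonnegative normal, which we normalise to a probability vector $w$. Every rule has $w$-average success probability at most $1-6e^{-L}$. This contradicts Step 2. ∎

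*Proof of Theorem 1.* **(a)** Let $\theta\sim P_N$. Given the history at time $n$ and the action $a_n$, the parameter is Gaussian with covariance $\mathrm{Id}/(\kappa+n)$. Hence $x_{n+m}/\sqrt m$ is conditionally Gaussian with covariance $(1+\frac m{\kappa+n})\mathrm{Id}$.

By (1) and (4), the conditional probability of landing is at most $e^{-L}=\eta^2/8$, whatever the mean. A policy that chooses safe with probability $p$ therefore satisfies

$$J^\pi(P_N)\le\Gamma\big(p(1-\eta)+(1-p)\eta^2/8\big),\tag{7}$$

with equality at $p=1$. The Bayes-optimal policy chooses safe and has value $\Gamma(1-\eta)$ at every parameter. No policy has value above $\Gamma$, which proves (a).

**(b)** Apply Lemma 1 to $\mu_j=\sqrt n\,\theta_j$. Let $\pi_0$ choose bold and play $a_n=\hat z(x_n/\sqrt n)$. By (7), $J^{\pi_0}(P_N)\le\eta^2/8$.

Under $\theta_j$, we have $x_n/\sqrt n=\mu_j+Z$ with $Z$ standard Gaussian. Put $\rho=m/n\le1$ and $E=a_n-Z$. Then

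$$x_{n+m}/\sqrt m=W+\sqrt\rho\,E,$$

where $W$ is standard Gaussian and independent of $E$. Except with probability $8e^{-L}=\eta^2$,

$$\|E\|^2\le d(1-\beta^2)+30\omega\le31d,\qquad\|W\|^2\le d+4\omega,\qquad\langle W,E\rangle\le\sqrt{2L}\,\|E\|.$$

On this event $2\sqrt\rho\langle W,E\rangle\le2\sqrt{62}\,\omega\le16\omega$, so

$$\|x_{n+m}\|^2/m\le d+\rho d(1-\beta^2)+50\omega.$$

Since $m/(\kappa+n)=\rho(1-e^{-2K/d})\le1$, the right side of (1) is at least $d+\rho d(1-e^{-2K/d})-4\omega$. The agent therefore lands provided $\rho d(\beta^2-e^{-2K/d})\ge54\omega$. This follows from $e^x-1\ge x$ and (3):

$$\rho d(\beta^2-e^{-2K/d})\ge2\rho e^{-2K/d}(K-\log M)=\frac{2\rho(K-\log M)}{1+n/\kappa}\ge54\omega.$$

Hence $J^{\pi_0}(\theta_j)\ge\Gamma(1-\eta^2)$ for every $j$.

**(c)** By (b) and $\Gamma\ge1/2$,

$$F(\hat\pi)\ge\Gamma(1-\eta^2)-\eta^2/2\ge\Gamma(1-2\eta^2)\ge1-2\eta.$$

If $\hat\pi$ chooses safe with probability $p$, every member values it at no more than $\Gamma(1-p\eta)$. Thus $p\le2\eta$. Equation (7) gives $J^{\hat\pi}(P_N)\le2\eta\Gamma$, and so $\epsilon_{\rm Bayes}(\hat\pi)\ge\Gamma(1-3\eta)\ge1-4\eta$. ∎

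### A.3 Proof of Corollary 1

Let $R=\log M$ and $h=\lceil R^{1/8}\rceil$. Choose

$$d=\lceil2(h+1)R\rceil,\quad m=d,\quad n=hd,\quad\kappa=h^2d,\quad\eta=1/h,\quad1-\gamma=\frac\eta{n+m}.$$

Since $\log(1+1/h)\ge2/(2h+1)$, we have $K-R\ge R/(2h+1)$, which has order $R^{7/8}$. The term subtracted in (3) is $O(R^{11/16}\sqrt{\log R})$. So (3) holds for large $M$.

Set

$$q=\frac{x\kappa}{(n+m)d}=(1+o(1))\frac{x}{2R}.$$

Start in the landing problem with probability $q$. Otherwise, start in an absorbing state with $B=0$ and zero reward. Keep the same dataset and posterior. All values and PILs are multiplied by $q$.

By (2), the expected PIL divided by $1-\gamma$ is at most $q(n+m)d/\kappa=x$. For an exact maximiser, the proof of Theorem 1(c) applies with $q\Gamma$ in place of $\Gamma$. It gives $\epsilon_{\rm Bayes}\ge q(1-4\eta)$. ∎

### A.4 Proof of Theorem 2

We first reduce value error to a distance between Gaussian mixtures.

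**Lemma 2.** *The quantity $\operatorname{err}(\hat P)$ equals the total variation distance between the laws of $G^{1/2}\theta+Z$ under $\theta\sim\hat P$ and under $\theta\sim P_N$, where $Z$ is an independent standard Gaussian.*

*Proof.* Fix a world model with budget $G$, a policy and a time $t$. Write $B_i=B(s_i,a_i)$. Extend the history through $y_t$ by one further observation, with feature matrix $(G-\sum_{i\le t}B_i^\top B_i)^{1/2}$.

Let $U=\sum_iB_i^\top y_i$, including this last observation. The density of the extended history under $\theta$, relative to its law under $\theta=0$, is

$$\exp\big(\langle\theta,U\rangle-\tfrac12\theta^\top G\theta\big).$$

This integrates to one for every $\theta$, so $U\sim\mathcal N(0,G)$ under $\theta=0$. The distance between the two mixture laws of the extended history is

$$\tfrac12\,\mathbb E_{U\sim\mathcal N(0,G)}\Big|\int e^{\langle\theta,U\rangle-\theta^\top G\theta/2}(\hat P-P_N)(d\theta)\Big|.$$

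The same formula holds for the single observation $G^{1/2}\theta+Z$. Since $r_t\in[0,1]$, this distance bounds the error in each expected reward, and hence the error in $J^\pi$.

For equality, use $B=G^{1/2}$ at time zero and $B=0$ afterwards. Pay $\mathbf 1\{y_0\in A\}$ at every step, with $A$ attaining the distance. ∎

For $c\in[0,\infty)^d$, write $Q_c=\mathcal N(0,\operatorname{diag}(e^{2c_i}))$, with density $q_c$. After a translation and a rotation, Lemma 2 gives

$$\operatorname{Err}(M)=\inf_{w,\mu}\mathrm{TV}\Big(Q_k,\sum_{j\le M}w_j\mathcal N(\mu_j,\mathrm{Id})\Big).\tag{8}$$

Next we describe $\delta$. For $0<r<\|k\|_1$, choose $\nu>0$ with $\sum_i(k_i-\nu)_+=r$, and put

$$b_i=\min(k_i,\nu),\qquad\lambda=b/\|b\|,\qquad\ell=\|\lambda\|_\infty=\nu/\|b\|.$$

We call this *water-filling at $r$*. We have $\langle\lambda,k\rangle=\|b\|+\ell r$. Also, $\|k-c\|\ge\langle\lambda,k\rangle-\ell\|c\|_1$ for every $c$, with equality at $c=k-b$. Therefore

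$$\delta(r)=\|b\|,\qquad\langle\lambda,k\rangle=\delta(r)+\ell r,\qquad\delta(r')\ge\delta(r)+\ell(r-r').\tag{9}$$

The next two lemmas are consequences of (5).

**Lemma 3.** *For each $\varepsilon\in(0,1)$ there is $\zeta>0$ with the following property. If $t>0$ and a quadratic sum $S$ has $\sigma_{\max}\le\zeta t$ and $0<\sigma^2\le1+\zeta^2t^2$, then*

$$\mathbb P(S<t)\ge\tfrac12+(1-\varepsilon)\big(\Phi(t)-\tfrac12\big).$$

*Proof.* Let $z=t/\sigma$ and $z_0=\sqrt{2/\varepsilon}$. If $z\ge z_0$, Chebyshev's inequality gives $\mathbb P(S<t)\ge1-\varepsilon/2$, which suffices.

Otherwise $\sigma^2(1-\zeta^2z_0^2)\le1$, so $z\ge(1-\varepsilon/2)t$ when $\zeta$ is small. The function $f=\Phi-\frac12$ is increasing and concave on $[0,\infty)$, with $f(0)=0$. In particular $f(z)\ge zf(z_0)/z_0$. For small $\zeta$, (5) gives

$$\mathbb P(S<t)-\tfrac12\ge f(z)-C\zeta z\ge(1-\varepsilon/2)f(z)\ge(1-\varepsilon/2)^2f(t).$$

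The last expression is at least $(1-\varepsilon)f(t)$. ∎

**Lemma 4.** *Suppose $0\le b_i\le k_i$ for all $i$, and $0<\nu=\|b\|_\infty\le1$. Then, with an absolute implied constant,*

$$\mathrm{TV}(Q_k,Q_{k-b})=\operatorname{erf}(\|b\|/2)+O\big(\nu\|b\|+\nu/\|b\|\big).$$

*Proof.* Let $X=\log(q_{k-b}/q_k)$, and let the $Z_i$ be independent standard Gaussians. Under $Q_{k-b}$ and $Q_k$ respectively, $X$ has the law of

$$\sum_i\Big(b_i-\tfrac12(1-e^{-2b_i})Z_i^2\Big),\qquad\sum_i\Big(b_i-\tfrac12(e^{2b_i}-1)Z_i^2\Big).$$

The means are $\pm\|b\|^2(1+O(\nu))$. Both standard deviations are $\sqrt2\|b\|e^{O(\nu)}$, and $\sigma_{\max}=O(\nu)$. Apply (5) to each term of $\mathrm{TV}=Q_{k-b}(X>0)-Q_k(X>0)$. ∎

The last ingredient is Gaussian soft covering, which we prove for completeness.

**Lemma 5.** *Let $c\in[0,\infty)^d$ satisfy $\|c\|_1\le(1-\varepsilon/2)\log M$. Draw $\mu_1,\dots,\mu_M$ independently from $\mathcal N(0,\operatorname{diag}(e^{2c_i}-1))$. Then*

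$$\mathbb E\,\mathrm{TV}\Big(Q_c,\frac1M\sum_j\mathcal N(\mu_j,\mathrm{Id})\Big)\le2M^{-\varepsilon^2/64}.$$

*Proof.* Put $\Lambda_\mu(y)=\varphi(y-\mu)/q_c(y)$, so that $\mathbb E_\mu\Lambda_\mu(y)=1$. The distance equals $\mathbb E_{y\sim Q_c}(1-\frac1M\sum_j\Lambda_{\mu_j}(y))_+$.

Replacing each $\Lambda$ by $\Lambda\mathbf 1\{\Lambda\le\Lambda_0\}$ can only increase this expression. For fixed $y$, the truncated variables have variance at most $\Lambda_0$. Separating bias from fluctuation gives

$$\mathbb E\,\mathrm{TV}\le\mathbb P\big(\Lambda_\mu(\mu+Z)>\Lambda_0\big)+\sqrt{\Lambda_0/M}.\tag{10}$$

Let $X_i=e^{-c_i}(\mu_i+Z_i)$. This is standard Gaussian and has correlation $e^{-c_i}$ with $Z_i$. Factoring $X_i^2-Z_i^2$ shows that

$$\log\Lambda_\mu(\mu+Z)=\|c\|_1+\tfrac12\sum_i(X_i^2-Z_i^2)\ \overset{d}{=}\ \|c\|_1+\sum_i\varrho_iU_iV_i,\tag{11}$$

where $\varrho_i^2=1-e^{-2c_i}$ and all $U_i,V_i$ are independent standard Gaussians. For $\alpha\in[0,1]$,

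$$\mathbb Ee^{\alpha\varrho_iU_iV_i}=(1-\alpha^2\varrho_i^2)^{-1/2}\le(1-\varrho_i^2)^{-\alpha^2/2}=e^{\alpha^2c_i}.$$

Take $\Lambda_0=M^{1-\varepsilon/4}$ and $\alpha=\varepsilon/8$. Chernoff's inequality bounds the first term of (10) by $M^{\alpha^2-\alpha\varepsilon/4}=M^{-\varepsilon^2/64}$. The second term is $M^{-\varepsilon/8}$. ∎

*Proof of Theorem 2.* Write $R=\log M$. Throughout, "large" depends only on $\varepsilon$.

**Lower bound.** We may assume $\|k\|_1>(1+\varepsilon)R$, since otherwise the bound is negative. Water-fill at $(1+\varepsilon)R$, and define

$$D=\delta((1+\varepsilon)R)+\frac{\varepsilon\ell R}2,\qquad t=\frac D{\sqrt2},\qquad\psi=(1-\varepsilon)\big(\Phi(t)-\tfrac12\big).$$

Then $\ell\le2\sqrt2\,t/(\varepsilon R)$. For large $R$, with $\zeta$ from Lemma 3,

$$7R\ell^2\le\frac{56t^2}{\varepsilon^2R}\le\zeta^2t^2.\tag{12}$$

Consider the statistic

$$S(y)=\frac1{\sqrt2}\sum_i\lambda_i(1-e^{-2k_i}y_i^2).$$

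Under $Q_k$, it has mean zero, variance one and $\sigma_{\max}=\ell$. Lemma 3 gives

$$Q_k(S>t)\le\tfrac12-\psi.\tag{13}$$

Now fix a mixture in (8) and one of its components $\mathcal N(\mu,\mathrm{Id})$. Its KL divergence from $Q_k$ is $g=\sum_ig_i$, where

$$g_i=k_i-\tfrac12(1-e^{-2k_i})+\tfrac12e^{-2k_i}\mu_i^2\ \ge\ \tfrac14(1-e^{-2k_i})^2+\tfrac12e^{-2k_i}\mu_i^2.\tag{14}$$

The inequality uses $-\log(1-x)\ge x+x^2/2$. Call the component *near* if $g\le(1+\varepsilon/2)R$, and *far* otherwise.

*Near components are too narrow.* Under the component, $1-e^{-2k_i}y_i^2$ has mean $2(k_i-g_i)$. If it is near, (9) gives

$$\mathbb ES\ge\sqrt2\big(\langle\lambda,k\rangle-\ell g\big)\ge\sqrt2D=2t.$$

The $i$th summand of $S$ has variance

$$\lambda_i^2e^{-4k_i}(1+2\mu_i^2)\le\lambda_i^2(1+4g_i).$$

Since $g\le3R/2$, we get $\sigma_{\max}^2\le7R\ell^2$ and $\sigma^2\le1+6R\ell^2$. By (12), Lemma 3 applies to $\mathbb ES-S$. So a near component gives $\{S>t\}$ probability at least $\frac12+\psi$.

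*Far components can be detected individually.* Let

$$\iota_\mu(y)=\log\frac{\varphi(y-\mu)}{q_k(y)},\qquad A_\mu=\{\iota_\mu>(1+\varepsilon/4)R\}.$$

Markov's inequality gives $Q_k(A_\mu)\le M^{-1-\varepsilon/4}$. Under the component, $\iota_\mu$ has mean $g$. By (14), its variance is

$$\sum_i\Big(\tfrac12(1-e^{-2k_i})^2+e^{-4k_i}\mu_i^2\Big)\le2g.$$

If the component is far, then $g-(1+\varepsilon/4)R\ge\varepsilon g/6$. By Chebyshev's inequality, it gives $A_\mu$ probability at least $1-72/(\varepsilon^2R)$. For large $R$, this is at least $1-\varepsilon/2\ge\frac12+\psi$.

*Combining the tests.* Let $A$ be the union of $\{S>t\}$ and the sets $A_\mu$ of all far components. Every component gives $A$ probability at least $\frac12+\psi$. By (13), $Q_k(A)\le\frac12-\psi+M^{-\varepsilon/4}$. The distance in (8) is therefore at least

$$2\psi-M^{-\varepsilon/4}=(1-\varepsilon)\operatorname{erf}(D/2)-M^{-\varepsilon/4}.$$

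Since $D\ge\delta((1+\varepsilon)R)$, the lower bound follows.

**Upper bound.** If $\|k\|_1\le(1-\varepsilon/2)R$, apply Lemma 5 with $c=k$. Otherwise, water-fill at $(1-\varepsilon/2)R$ and apply it with $c=k-b$. Now write $D=\delta((1-\varepsilon)R)$. By the triangle inequality, it remains to show

$$\mathrm{TV}(Q_k,Q_{k-b})\le(1+\varepsilon)\operatorname{erf}(D/2).$$

This is immediate if the right side is at least one. So assume $D\le D_0(\varepsilon)$. By (9),

$$\|b\|\le D,\qquad\ell\le\frac{2D}{\varepsilon R},\qquad\nu=\ell\|b\|\le\frac{2D^2}{\varepsilon R}.$$

For large $R$ we have $\nu\le1$, and Lemma 4 bounds the distance by $\operatorname{erf}(D/2)+O_\varepsilon(D/R)$. By concavity, $\operatorname{erf}(D/2)\ge D\operatorname{erf}(D_0/2)/D_0$. The remainder is thus at most $\varepsilon\operatorname{erf}(D/2)$ for large $R$. ∎

### A.5 Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* The hypotheses imply $K\to\infty$, and the right side of (3) is $(1-o(1))K$. This proves the first claim.

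The landing problem has budget $G=(n+m)\mathrm{Id}$. By concavity of the logarithm,

$$\|k\|_1=\frac d2\log\Big(1+\frac{n+m}\kappa\Big)\le\Big(1+\frac mn\Big)K.$$

Choose $\varepsilon'>0$ with $(1-\varepsilon')(1+\varepsilon)>1$. For $M=\lceil e^{(1+\varepsilon)K}\rceil$, eventually $\delta((1-\varepsilon')\log M)=0$. Theorem 2 gives an ensemble with $\operatorname{err}(\hat P)=o(1)$. A maximiser of $J^\pi(\hat P)$ has $\epsilon_{\rm Bayes}\le2\operatorname{err}(\hat P)$. ∎

*Proof of Corollary 3.* Here $\delta(r)=(\|k\|_1-r)_+/\sqrt d$. If $M\to\infty$, the first claim follows from Theorem 2 on letting $\varepsilon\to0$.

The posterior mean corresponds to $Q_0$. Lemma 4 with $b=k$ shows that its error tends to $\operatorname{erf}(u/2)$. If $M$ does not tend to infinity, then $v=0$, and $\operatorname{Err}(M)$ lies between $\operatorname{Err}(\max(M,d))$ and the error of the posterior mean. Both tend to $\operatorname{erf}(u/2)$.

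Finally, take independent posterior samples and put $z=\|k\|_1-\log M$, which has order $\sqrt d$. Let

$$A=\bigcup_j\{\iota_{\mu_j}>\log M+z/2\}.$$

Then $Q_k(A)\le e^{-z/2}$. By (11), $\iota_\mu(\mu+Z)$ has mean $\|k\|_1$ and variance at most $2\|k\|_1$. The expected ensemble probability of $A$ is therefore at least $1-8\|k\|_1/z^2$, which tends to one. Lemma 2 completes the proof. ∎
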